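# VC-dimension of dictionaries generated by resolvent kernels of Fredholm equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fredholm integral equations; Resolvent kernels; Radial and Gaussian kernels; VC-dimension; Approximation from a dictionary

**Abstract.** Dictionaries generated by resolvents of Fredholm equations with radial kernels are investigated. It is proved that for $d\ge 3$ variables, their VC-dimension is bounded independently of the domain if and only if the kernel is degenerate. For the Laplace kernel, a compact domain is constructed on which it is infinite. For the Gaussian kernel it is always finite, but it is unbounded over smooth convex domains arbitrarily close to a ball. For Gaussian equations on subsets of a fixed ball with a small integral term, the largest VC-dimension is $d+1$ when $d\le 2$. When $d\ge3$, the largest VC-dimension at margin $\gamma$ is asymptotic to $(d-2)\log_2\ln(1/\gamma)$.

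## 1. Introduction

Many problems of potential theory, signal processing, and regression lead to a Fredholm equation of the second kind

$$\phi(x)-\lambda\int_X K(x,y)\phi(y)\,dy=f(x),\qquad x\in X\subset\mathbb R^d \tag{1}$$

(see, e.g., [1,2]). Its solution is expressed through the *resolvent kernel*, which depends on $K$, $\lambda$, and the domain $X$.

Gnecco, Kůrková and Sanguineti [3] studied approximation of $\phi-f$ by networks whose units are sections of either $K$ or its resolvent. Their tool was a theorem of Girosi [4], which requires the dictionary of units to have finite VC-dimension. For sections of $K$, they treated both Gaussian and degenerate kernels. For sections of the resolvent, they treated only degenerate kernels. Other types of units were considered later in [5].

A decreasing radial kernel generates a dictionary of VC-dimension at most $d+1$ on every domain, because its superlevel sets are balls [6]. So it is natural to ask: *does the resolvent inherit such a bound?* To our knowledge, this question has not been studied.

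The closest positive results concern shattering with a margin $\gamma>0$. Ben Yaacov [7] proved that finiteness of the dimension at every margin survives averaging, and Anderson and Benedikt [8] gave quantitative versions. Belkin [9] obtained bounds polylogarithmic in $1/\gamma$ for balls in the Hilbert spaces of smooth radial kernels. These results do not decide whether the dimension stays bounded as $\gamma\to0$. On the negative side, Naszódi and Taschuk [10] showed that homothets of a convex body have VC-dimension at most 3 in the plane but can have infinite VC-dimension in $\mathbb R^3$. Petersen and Sepliarskaia [11] constructed convolution kernels giving networks of large VC-dimension. In these constructions the body or the kernel is designed freely, whereas in our problem the kernel is prescribed.

In this paper, we show that for $d\ge3$ the degenerate kernels treated in [3] are the *only* continuous radial kernels whose resolvents have VC-dimension bounded independently of the domain. For the Laplace kernel, the VC-dimension can be infinite. For the Gaussian kernel it is finite, but arbitrarily small deformations of a ball make it arbitrarily large. We also determine how fast it grows as the margin decreases. Over subsets of a fixed ball with $|\lambda|\operatorname{vol}(X)$ small, the largest number of points shattered by a Gaussian resolvent with margin $\gamma$ is

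$$(d-2)\log_2\ln\frac1\gamma+O\Big(\ln\ln\ln\frac1\gamma\Big)$$

for $d\ge 3$, while for $d\le2$ the bound $d+1$ is inherited.

The paper is organized as follows. Section 2 introduces notation and a perturbation formula. Section 3 gives a method for shattering points on a circle. Sections 4, 5 and 6 treat general radial, Laplace, and Gaussian kernels, resp. Section 7 determines the dependence on the margin. Section 8 returns to approximation of solutions, and Section 9 is a discussion. Two facts on exponential polynomials are proved in Appendix A.

## 2. Resolvent kernels and their dictionaries

Let $\mu$ be the Lebesgue measure, $\|\cdot\|$ the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and $B_D\subset\mathbb R^d$ the closed ball of radius $D$ centered at $0$. Throughout, $\lambda\ne0$ is real and

$$K(x,y)=\kappa(\|x-y\|^2),\qquad \kappa:[0,\infty)\to\mathbb R\ \text{continuous}.$$

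A kernel is *degenerate* when it is a finite sum of products $\xi_j(x)\eta_j(y)$.

For compact $X\subset B_D$, let $T_X\psi(x):=\int_XK(x,y)\psi(y)dy$. This operator is compact on both $\mathcal C(X)$ and $\mathcal C(B_D)$, with the same nonzero eigenvalues. We call $\lambda$ *regular for $X$* when $1/\lambda$ is not one of them. The resolvent kernel is then

$$R_X(\cdot,y):=(I-\lambda T_X)^{-1}K(\cdot,y),$$

and the solution of (1) is $\phi=f+\lambda\int_XR_X(\cdot,y)f(y)dy$. In particular, $R_\emptyset=K$. The opposite sign convention of [3] affects none of our statements.

Consider the dictionaries of functions on $X$

$$G_K(X):=\{K(\cdot,y)\mid y\in X\},\qquad G_R(X):=\{R_X(\cdot,y)\mid y\in X\}.$$

As in [3], the *VC-dimension* of a dictionary $G$ is that of the family of sets $\{x\mid g(x)\ge\alpha\}$ with $g\in G$, $\alpha\in\mathbb R$. We write $\operatorname{span}_nG$ for the set of linear combinations of $n$ elements of $G$, and $\|\psi-\operatorname{span}_nG\|_{\sup}$ for the uniform distance of $\psi$ from it. By Girosi's theorem in the form [3, Theorem 1], if $G_K(X)$ has VC-dimension at most $h$, $w\in\mathcal L^1(X)$, and $n\ge h/2$, then

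$$\|T_Xw-\operatorname{span}_nG_K(X)\|_{\sup}\le4\tau_K\|w\|_{\mathcal L^1}\sqrt{\frac{h\ln(2en)+\ln4}{n}},\qquad\tau_K:=\sup_{X\times X}|K|. \tag{2}$$

The kernel $R_X$ is defined, continuous, and symmetric on all of $\mathbb R^d\times\mathbb R^d$. It satisfies

$$R_X(x,y)=K(x,y)+\lambda\int_XR_X(x,u)K(u,y)\,du \tag{3}$$

and hence

$$R_X(x,y)=K(x,y)+\lambda\int_XK(x,u)K(u,y)\,du+\lambda^2\int_X\int_XK(x,u)R_X(u,v)K(v,y)\,du\,dv. \tag{4}$$

If a rotation $U$ preserves $X$, then $R_X(Ux,Uy)=R_X(x,y)$.

For $\gamma>0$, points $x_1,\dots,x_k\in X$ are *shattered with margin $\gamma$* when for every $\sigma\in\{\pm1\}^k$ there are $y\in X$ and $\alpha\in\mathbb R$ with

$$\sigma_i\big(R_X(x_i,y)-\alpha\big)\ge\gamma,\qquad i=1,\dots,k.$$

Let $h_\gamma(X)$ be the supremum of such $k$. Then $h(X):=\sup_{\gamma>0}h_\gamma(X)$ is the VC-dimension of $G_R(X)$.

We call a matrix $(\sigma_{ij})$ with $k$ rows and entries $\pm1$ *complete* when every vector of $\{\pm1\}^k$ is one of its columns. All our lower bounds use the following criterion. If $(\sigma_{ij})$ is complete, $x_i,y_j\in X$, $t\neq0$, and

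$$R_X(x_i,y_j)=\alpha_j+t(\sigma_{ij}+\varepsilon_{ij}),\qquad|\varepsilon_{ij}|\le\tfrac12, \tag{5}$$

then $h_{|t|/2}(X)\ge k$.

The dependence on the domain is described by a standard consequence of the resolvent identity.

**Proposition 1.** *Let $\lambda$ be regular for a compact, possibly empty, set $X\subset B_D$. If $X'\subset B_D$ is compact and $m:=\mu(X\triangle X')$ is sufficiently small, then $\lambda$ is regular for $X'$ and, uniformly in $X'$ and $x,y\in B_D$,*

$$R_{X'}(x,y)=R_X(x,y)+\lambda\int(1_{X'}-1_X)(z)\,R_X(x,z)R_X(z,y)\,dz+O(m^2). \tag{6}$$

**Proof.** Let $A:=(I-\lambda T_X)^{-1}$ on $\mathcal C(B_D)$. As $\|T_{X'}-T_X\|=O(m)$, for small $m$ the inverse $A':=(I-\lambda T_{X'})^{-1}$ exists and $\|A'\|\le2\|A\|$. Applying $A'-A=\lambda A(T_{X'}-T_X)A'$ to $K(\cdot,y)$, we get

$$R_{X'}(x,y)-R_X(x,y)=\lambda\int(1_{X'}-1_X)(z)R_X(x,z)R_{X'}(z,y)\,dz.$$

So $R_{X'}-R_X=O(m)$, and substituting this into the integral gives (6). □

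## 3. Shattering points on a circle

Let $d\ge3$, let $e_1,\dots,e_d$ be the standard basis, and let $U_\theta$ be the rotation by $\theta$ in the first two coordinates. Its *axis* is $\{z\mid z_1=z_2=0\}$. Put $\Gamma_s:=\{sU_\theta e_1\mid\theta\in\mathbb R\}$. A set, function, or measure is *$N$-symmetric* when it is invariant under $U_{2\pi/N}$.

For $y$ on the axis, $K(\cdot,y)$ is constant on $\Gamma_s$. This is the familiar degenerate configuration for incidences between points and spheres. The ordering of the values of $R_X(\cdot,y)$ on $\Gamma_s$ is therefore decided by the integral term, however small it is. A related degeneracy of a paraboloid underlies the example in [10]. The next proposition lets us prescribe the integral term.

**Proposition 2.** *Let $s>0$, $N$ be a positive integer, and $g:[0,\infty)\to\mathbb R$ be continuous. Let $Z\subset\mathbb R^d$ be such that for every $z\in Z$, the function $\theta\mapsto g(\|sU_\theta e_1-z\|^2)$ has nonzero Fourier coefficients at infinitely many multiples of $N$. Let $p_1,\dots,p_M$ be continuous functions on $\mathbb R^d$, invariant under all $U_\theta$ and linearly independent on $Z$. Then for every real $k\times M$ matrix $(\sigma_{ij})$ there exist $x_1,\dots,x_k\in\Gamma_s$, numbers $c_j$, and a finitely supported positive $N$-symmetric measure $\nu$ on $\bigcup_\theta U_\theta Z$ such that*

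$$\int g(\|x_i-z\|^2)\,p_j(z)\,d\nu(z)=c_j+\sigma_{ij}\quad\text{for all } i,j. \tag{7}$$

**Proof.** Choose points $z_1,\dots,z_M\in Z$ for which the matrix $(p_j(z_l))$ is invertible, and numbers $b_{il}$ with $\sum_lb_{il}p_j(z_l)=\sigma_{ij}$. Put $g_l(\theta):=g(\|sU_\theta e_1-z_l\|^2)$. For each $l$, choose distinct positive multiples $m_{l1},\dots,m_{lk}$ of $N$ at which the Fourier coefficients of $g_l$ are nonzero.

By linear independence of the cosines, each determinant $\det(\cos m_{ln}\theta_i)_{i,n}$ is an analytic function of $(\theta_1,\dots,\theta_k)$ that is not identically zero. Fix a point at which none of these $M$ determinants vanishes, and let $x_i:=sU_{\theta_i}e_1$.

Convolution with $g_l$ maps $\operatorname{span}\{\cos m_{ln}\theta,\sin m_{ln}\theta\}$ onto itself. So there is a real trigonometric polynomial $v_l$ of period $2\pi/N$ with

$$\int_0^{2\pi}g_l(\theta_i-t)v_l(t)\,dt=b_{il},\qquad i=1,\dots,k.$$

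Take $H>\max_l\|v_l\|_{\sup}$, put the measure $(H+v_l(t))dt$ on the curve $t\mapsto U_tz_l$, and sum over $l$. The resulting measure is positive and $N$-symmetric, and it satisfies (7) with $c_j=H\sum_lp_j(z_l)\int_0^{2\pi}g_l$.

Finally, average the $kM$ integrands in (7) over the powers of $U_{2\pi/N}$. By Carathéodory's theorem, some finitely supported positive measure on the same curves gives the same integrals of the averaged functions. Its average over the powers of $U_{2\pi/N}$ is the required $\nu$. □

## 4. Dimension estimates for general radial kernels

In this section, we characterize the radial kernels whose resolvents admit a bound independent of the domain. No smoothness, monotonicity, or positive definiteness is assumed.

**Theorem 1.** *Let $d\ge3$, $\lambda\ne0$, and $K(x,y)=\kappa(\|x-y\|^2)$ with $\kappa$ continuous. The following are equivalent:*

(i) *$\kappa$ is a polynomial;*

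(ii) *$K$ is degenerate;*

(iii) *$h(X)$ is bounded over all compact $X\subset\mathbb R^d$ for which $\lambda$ is regular.*

*Moreover, if $\kappa$ is not a polynomial on $[0,a^2]$, then for every $k$ there is a finite union of balls $X\subset B_{2a}$, of arbitrarily small measure, for which $\lambda$ is regular and $h(X)\ge k$.*

**Proof.** Clearly (i) implies (ii). If $K(x,y)=\sum_{j=1}^m\xi_j(x)\eta_j(y)$, then $G_R(X)\subset\operatorname{span}\{\xi_1,\dots,\xi_m\}$ by (4). So $h(X)\le m+1$, as observed in [3]. It remains to prove the last statement, which shows that (iii) implies (i).

A function that is locally polynomial on an interval is a polynomial there. So there is $s\in(0,a)$ such that $\kappa$ is not a polynomial on any neighborhood of $s^2$. Let

$$Z:=\{\rho e_1+\zeta e_3\mid s/4<\rho<s/2,\ |\zeta|<s/4\}.$$

For $z\in Z$, the values

$$\|sU_\theta e_1-z\|^2=s^2+\rho^2+\zeta^2-2s\rho\cos\theta$$

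cover a neighborhood of $s^2$. An even trigonometric polynomial is a polynomial in $\cos\theta$. Hence $\theta\mapsto\kappa(\|sU_\theta e_1-z\|^2)$ has infinitely many nonzero Fourier coefficients.

We claim that the functions

$$z\mapsto K(z,te_3)=\kappa\big(\rho^2+(t-\zeta)^2\big),\qquad0<t<2s,$$

span an infinite-dimensional space on $Z$. Suppose they do not. Taking $\zeta=0$, we see that $\kappa(u+v)$ is a degenerate kernel on $(s^2/16,s^2/4)\times(0,4s^2)$. By Appendix A.1, $\kappa$ coincides on $(s^2/16,17s^2/4)$ with an exponential polynomial $P$. Taking instead $\rho=s/3$, we see in the same way that $\kappa(s^2/9+t^2)$ coincides on $(0,2s)$ with an exponential polynomial $Q(t)$.

By analytic continuation, $P(s^2/9+t^2)=Q(t)$ for all $t\in\mathbb C$. So $|P(u)|\le Ce^{C\sqrt{|u|}}$ on $\mathbb C$, and by Appendix A.2, $P$ is a polynomial. This contradicts the choice of $s$ and proves the claim.

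Thus there are points $y_j=t_je_3$ with $0<t_j<2s$, $j=1,\dots,2^k$, such that the functions $p_j:=K(\cdot,y_j)$ are linearly independent on $Z$. Apply Proposition 2 with $g=\kappa$, $N=1$, and a complete matrix $(\sigma_{ij})$. Let $X_\varepsilon$ consist of the balls of volume $\varepsilon\nu(\{z\})$ centered at the atoms $z$ of $\nu$, together with balls of volume $\varepsilon^2$ centered at all $x_i$ and $y_j$. For small $\varepsilon$ we have $X_\varepsilon\subset B_{2a}$. Proposition 1, applied to the empty set, shows that $\lambda$ is regular for $X_\varepsilon$ and that

$$R_{X_\varepsilon}(x_i,y_j)=\kappa(s^2+t_j^2)+\lambda\varepsilon(c_j+\sigma_{ij})+o(\varepsilon).$$

The statement follows by (5). □

Theorem 1 applies, e.g., to Gaussian, Matérn, multiquadric, and nonzero compactly supported radial kernels. As the measure of $X$ can be arbitrarily small, the conclusion holds even when the Neumann series converges arbitrarily fast.

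The theorem fails for $d=1$. For the nondegenerate kernel $\sin(x-y)/(x-y)$, one has $(x-y)R_X(x,y)=S(x)C(y)-C(x)S(y)$ with functions $S,C$ depending on $X$ and $\lambda$ [12]. On each side of $y$, the sign of $R_X(x,y)-\alpha$ is thus determined by an element of $\operatorname{span}\{S,C,x,1\}$. So $k$ points admit only $O(k^5)$ classifications, and $h(X)$ is bounded by an absolute constant.

## 5. Dimension estimates for the Laplace kernel

In this section, we construct a single domain with infinite VC-dimension by nesting configurations at decreasing scales. The difficulty is that the larger configurations destroy the rotational symmetry needed by the smaller ones. We show that a fixed finite symmetry is enough.

**Theorem 2.** *Let $d\ge3$, $K(x,y)=e^{-\|x-y\|}$, $\lambda\ne0$, and $D>0$. Then there is a compact set $X\subset B_D$, formed by the origin and countably many balls, for which $\lambda$ is regular and $h(X)=\infty$.*

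**Proof.** Let $N:=3d+3$. We first prove the following claim.

*Let $Y\subset B_D\setminus\{0\}$ be compact and $N$-symmetric, with $\lambda$ regular for $Y$. For every $k$ and $\varepsilon>0$, there is an $N$-symmetric finite union of balls $W\subset B_\varepsilon\setminus\{0\}$ such that $\lambda$ is regular for $Y\cup W$ and $h(Y\cup W)\ge k$.*

Let $Z$ be the complement of the union of $\Gamma_1$ and the axis. For $z\in Z$, we have $\|U_\theta e_1-z\|=\sqrt{a-b\cos(\theta-\theta_0)}$ with $a>b>0$. In the binomial expansion in powers of the cosine, all nonconstant terms have negative coefficients. Hence no Fourier coefficient of this function vanishes.

Put $\eta_j:=je_3$ for $j=1,\dots,2^k$. The functions $\|z-\eta_j\|$, together with $1$ and the coordinates $z_3,\dots,z_d$, are linearly independent on the dense set $Z$. Indeed, they are continuous, and only $\|z-\eta_j\|$ fails to be differentiable at $\eta_j$. Apply Proposition 2 to them, with $g(u)=\sqrt u$ and a complete matrix $(\sigma_{ij})$ extended by zero columns. We obtain $\xi_1,\dots,\xi_k\in\Gamma_1$ and $\nu$ such that

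$$\int\|\xi_i-z\|\,\|z-\eta_j\|\,d\nu(z)=c_j+\sigma_{ij}, \tag{8}$$

while $\int\|\xi_i-z\|\,p(z)\,d\nu(z)$ is independent of $i$ for every affine function $p$ of $z_3,\dots,z_d$.

We rescale this configuration by a factor $r\to0$. As $0\notin Y$, formula (4) shows that $R_Y-K$ is smooth near $(0,0)$. So near $(0,0)$ the kernel $R_Y$ is Lipschitz, and

$$R_Y(x,y)=S(x,y)-\|x-y\|+O(\|x-y\|^3), \tag{9}$$

where $S:=1+\frac12\|x-y\|^2+R_Y-K$ is smooth and invariant under the simultaneous action of $U_{2\pi/N}$.

Note that an $N$-symmetric function $\psi$ with bounded derivatives up to order $N$ near $0$ has oscillation $O(r^N)$ on $\Gamma_r$. Indeed, its Taylor polynomial of degree $N-1$ restricts on $\Gamma_r$ to a trigonometric polynomial of degree less than $N$ and period $2\pi/N$, which is constant. Taking $\psi=(R_Y-K)(\cdot,r\eta_j)$, we get

$$R_Y(r\xi_i,r\eta_j)=a_j(r)+O(r^N). \tag{10}$$

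Let $\equiv$ denote equality up to a term independent of $i$ and an error $O(r^3)$. The same observation applies, uniformly in $r$, to $\psi(x)=\int S(x,rz)R_Y(rz,r\eta_j)d\nu(z)$. Together with (9), it gives

$$J_{ij}:=\int R_Y(r\xi_i,rz)R_Y(rz,r\eta_j)\,d\nu(z)\equiv-r\int\|\xi_i-z\|\,R_Y(rz,r\eta_j)\,d\nu(z).$$

Again by (9),

$$R_Y(rz,r\eta_j)=S(0,r\eta_j)+r\langle\nabla_xS(0,r\eta_j),z\rangle-r\|z-\eta_j\|+O(r^2).$$

The gradient here is fixed by $U_{2\pi/N}$, so the first two terms form an affine function of $z_3,\dots,z_d$. Their contribution is therefore independent of $i$, and (8) yields $J_{ij}\equiv r^2\sigma_{ij}$.

Let $W$ consist of the balls of volume $r^{3d}\nu(\{z\})$ centered at $rz$, for the atoms $z$ of $\nu$, together with balls of volume $r^{6d}$ centered at all points $r\eta_j$ and $rU_{2\pi n/N}\xi_i$. All radii are $O(r^3)$. So for small $r$ the balls of the first kind are disjoint, and $W\subset B_\varepsilon\setminus(Y\cup\{0\})$. By Proposition 1 and (10),

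$$
\begin{aligned}
R_{Y\cup W}(r\xi_i,r\eta_j)&=R_Y(r\xi_i,r\eta_j)+\lambda r^{3d}\big(J_{ij}+O(r^3)\big)+O(r^{6d})\\
&=\alpha_j(r)+\lambda r^{3d+2}\big(\sigma_{ij}+O(r)\big).
\end{aligned}
$$

The claim follows by (5).

Now start with $Y_0=\emptyset$ and $\varepsilon_1=D$. Given $Y_{k-1}$ and $\varepsilon_k$, the claim provides $Y_k=Y_{k-1}\cup W_k$ with $W_k\subset B_{\varepsilon_k}$ and $h(Y_k)\ge k$. The shattering has a positive margin. So by Proposition 1 there is $0<\varepsilon_{k+1}\le\varepsilon_k/2$ such that, for every compact $X$ with $Y_k\subset X\subset Y_k\cup B_{\varepsilon_{k+1}}$, the parameter $\lambda$ is regular and $h(X)\ge k$. The compact set $X:=\{0\}\cup\bigcup_kW_k$ satisfies these inclusions for every $k$. □

Theorem 2 shows that passing to the resolvent can raise the VC-dimension from at most $d+1$ to infinity, for a standard positive definite kernel.

## 6. Dimension estimates for the Gaussian kernel

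In this section, we show that the Gaussian kernel never gives infinite VC-dimension, although regularity and convexity of the domain do not restore a uniform bound. For a positive smooth function $\varrho$ on the unit sphere, let $X_\varrho:=\{t\omega\mid\|\omega\|=1,\ 0\le t\le\varrho(\omega)\}$.

**Theorem 3.** *Let $K(x,y)=e^{-\|x-y\|^2}$ and $\lambda\ne0$.*

(i) *For every $d$ and every compact $X\subset\mathbb R^d$ for which $\lambda$ is regular, $h(X)<\infty$.*

(ii) *Let $d\ge3$ and let $\lambda$ be regular for $B_D$. Then for every $k$, each $\mathcal C^\infty$-neighborhood of the constant function $D$ contains a function $\varrho$ such that $X_\varrho$ is convex, $\lambda$ is regular for $X_\varrho$, and $h(X_\varrho)\ge k$.*

**Proof.** (i) We use the method of Macintyre and Sontag [13]. By (4), $R_X$ is real-analytic on $\mathbb R^{2d}$. So its restriction to a cube containing $X\times X$ is definable in the real field with restricted analytic functions. This structure is o-minimal [14], and every definable family of sets in an o-minimal structure has finite VC-dimension [15].

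(ii) We may assume that the neighborhood is open, and so small that all its elements give convex subsets of $B_{2D}$ for which $\lambda$ is regular (Proposition 1). Choose in it a function

$$\varrho(\omega)=D+\sum_{n\ge1}\varepsilon_n\chi_n(\omega_d).$$

Here the $\chi_n\geq 0$ are smooth with disjoint supports in $(-1,1)$, each equals $1$ on some interval, and the $\varepsilon_n>0$ tend to $0$ sufficiently fast. Let $X:=X_\varrho$.

The boundary of $X$ contains open pieces of the spheres of radii $D+\varepsilon_n$. So a real-analytic function on $\mathbb R^d$ that vanishes on $\partial X$ vanishes on all these spheres. Its zeros then accumulate on every ray from the origin, and it is identically zero.

Take distinct points $x_1,\dots,x_k\in\Gamma_{D/2}$ and distinct points $y_1,\dots,y_{2^k}\in B_{D/2}$ on the axis. As $X$ is invariant under all $U_\theta$, the value $\alpha_j:=R_X(x_i,y_j)$ does not depend on $i$. Put

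$$g_{ij}(z):=R_X(x_i,z)R_X(z,y_j).$$

By (3), $R_X(x,z)=e^{-\|z\|^2}\int e^{2\langle u,z\rangle}d\nu_x(u)$, where

$$d\nu_x(u):=e^{-\|u\|^2}\big(d\delta_x(u)+\lambda R_X(x,u)1_X(u)\,du\big).$$

So $e^{2\|z\|^2}g_{ij}(z)$ is a Laplace transform of the compactly supported signed measure $\nu_{x_i}*\nu_{y_j}$. This measure has exactly one atom, located at $x_i+y_j$. These locations are distinct, so the measures are linearly independent. By injectivity of the Laplace transform, the $g_{ij}$ are linearly independent on $\mathbb R^d$, and hence on $\partial X$.

Thus for a complete matrix $(\sigma_{ij})$ there is a smooth function $v$ on the unit sphere with

$$\int g_{ij}(\varrho(\omega)\omega)\,\varrho(\omega)^{d-1}v(\omega)\,d\omega=\sigma_{ij}\quad\text{for all }i,j.$$

In polar coordinates, Proposition 1 gives the Hadamard-type variation formula

$$R_{X_{\varrho+tv}}(x_i,y_j)=\alpha_j+\lambda t\sigma_{ij}+O(t^2).$$

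By (5), the function $\varrho+tv$ has the required properties for small $t>0$. □

## 7. Dependence on the margin

In this section, we determine how small the margin must be for a Gaussian resolvent to shatter many points.

**Theorem 4.** *Let $K(x,y)=e^{-\|x-y\|^2}$. For every $D>0$ there is $\varepsilon_0\in(0,1/2]$, depending only on $D$, with the following property. Let $\lambda\ne0$ and $0<\varepsilon\le\varepsilon_0$, and let $\mathcal X$ be the family of compact sets $X\subset B_D\subset\mathbb R^d$ with $|\lambda|\mu(X)\le\varepsilon$. Then*

(i) *for $d\le2$, $\ \sup_{X\in\mathcal X}h(X)=d+1$;*

(ii) *for $d\ge3$, as $\gamma\to0$ with $d,D,\lambda,\varepsilon$ fixed,*

$$\sup_{X\in\mathcal X}h_\gamma(X)=(d-2)\log_2\ln\frac1\gamma+O\Big(\ln\ln\ln\frac1\gamma\Big).$$

We use Warren's theorem [16]: if $k\ge m$, then $k$ real polynomials of degree at most $n$ in $m$ variables realize at most $(4enk/m)^m$ sign vectors in $\{\pm1\}^k$. The usual parameter count (see, e.g., [17]), applied to polynomial approximations in the variables $(y,\alpha)$, gives the coefficient $d+1$. To reach $d-2$, we eliminate three variables by moving a level set until it almost touches three of the shattered points. This requires coordinates that are controlled uniformly, even when the three points nearly coincide.

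Fix the following constants, which depend only on $D$:

$$D':=3D+2,\quad L:=2(D+D')+1,\quad C_0:=(L+2)D',\quad C_1:=D+3(C_0+1),\quad\Lambda:=3C_1+1.$$

For $X\in\mathcal X$, the Neumann series shows that $\lambda$ is regular and that $|R_X|\le2$ at real points. The entire extension of $K$ satisfies $|K(x,y)|^{\pm1}\le e^{\|x-y\|^2}$. So (4) gives $|R_X/K-1|\le C(D)\varepsilon$ for complex $x,y$ with $\|x\|,\|y\|\le\Lambda+1$. By Cauchy's estimates, we can choose $\varepsilon_0$ so that

$$F(x,y):=\ln R_X(x,y)=-\sum_{l=1}^d(x_l-y_l)^2+E(x,y), \tag{11}$$

where $E$ is holomorphic, is real at real points, and has derivatives of orders $0,\dots,3$ of norm at most $1/(L+2)$ for $\|x\|,\|y\|\le\Lambda$. In particular, for $y\in B_D$ the function $F(\cdot,y)$ is $L$-Lipschitz on $B_{D'}$ and its Hessian there is at most $-I$.

Let $\Delta=\{a,b,c\}$ consist of three distinct points of $B_{D'}$, with $ac$ a longest side. We call $\Delta$ *curved* when

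$$F(b,y)\le\min\{F(a,y),F(c,y)\}\quad\text{for some }y\in B_D.$$

Every triple in a shattered set is curved.

**Proposition 3.** *A curved triple $\Delta$ is not collinear. Let $V$ be the two-dimensional subspace parallel to it and $P$ the orthogonal projection onto $V$. For a real or complex function $\psi$ on $\Delta$, let $\nabla_\Delta\psi$ be the gradient along $V$ of its affine interpolant. Then the following hold.*

(i) *For $\psi\in\mathcal C^2(B_{D'})$, $\ \|\nabla_\Delta\psi\|\le(L+2)\max\{\|\psi'\|_{\sup},\|\psi''\|_{\sup}\}$.*

(ii) *If all sides of $\Delta$ have length at least $s\in(0,1]$, then $\|\nabla_\Delta\psi\|\le18Ls^{-2}\max_\Delta|\psi|$.*

(iii) *There are $o\in V$ with $\|o\|\le C_0$ and an injective holomorphic map $\Phi$ on $\{y\in\mathbb C^d\mid\|y\|\le\Lambda\}$ such that*

$$\Phi(y)=(I-P)y+o+\tfrac12\nabla_\Delta F(\cdot,y),\qquad\|\Phi(y)-y\|\le\tfrac12. \tag{12}$$

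*Its inverse $\Psi$ is defined and holomorphic on $\{\|w\|<3C_1\}$. Both maps take real points to real points.*

**Proof.** Write $b=p+v$, where $p=(1-t)a+tc$ and $v\perp c-a$. As $ac$ is a longest side, $0<t<1$. Let $\ell:=\|c-a\|$ and $q:=t(1-t)\ell^2$. For the point $y$ in the definition of a curved triple, the Hessian bound gives $F(p,y)\ge F(b,y)+q/2$. Hence

$$\|v\|\ge q/(2L)>0. \tag{13}$$

The components of $\nabla_\Delta\psi$ in the orthogonal directions $c-a$ and $v$ are

$$\frac{\psi(c)-\psi(a)}{\ell}\qquad\text{and}\qquad\frac{\psi(b)-(1-t)\psi(a)-t\psi(c)}{\|v\|}.$$

(i) Suppose $\psi'$ and $\psi''$ have norm at most $1$. Then the first component has modulus at most $1$. The second has modulus at most $(\|v\|+q/2)/\|v\|\le1+L$ by (13).

(ii) Either $\|v\|\ge s/2$, or both $t\ell$ and $(1-t)\ell$ are at least $s/2$. In both cases $\|v\|\ge s^2/(8L)$, using (13) in the second. So the two components have moduli at most $2s^{-1}\max_\Delta|\psi|$ and $16Ls^{-2}\max_\Delta|\psi|$.

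(iii) Let $o:=\frac12\nabla_\Delta\|\cdot\|^2$ and $\Phi(y):=y+\frac12\nabla_\Delta E(\cdot,y)$. The identity in (12) follows from (11). By (i), $\|o\|\le C_0$. Applying (i) to $E$ and to its directional derivatives in $y$, we see that $\Phi-\mathrm{id}$ is bounded by $1/2$ and has Lipschitz constant at most $1/2$. So $\Phi$ is injective. For $\|w\|<3C_1$, the map $y\mapsto w-(\Phi(y)-y)$ is a contraction of $\{\|y\|\le\Lambda\}$. Its iterates from $y=w$ converge uniformly to $\Psi(w)$, which is therefore holomorphic and real for real $w$. □

**Proof of Theorem 4.** (i) For finite $X$ we have $R_X=K$. The vertices of a small regular simplex are shattered by balls centered at its vertices and edge midpoints. So the value $d+1$ is attained.

For $d=1$ there are no curved triples, so $h(X)\le2$. For $d=2$ we adapt the classical argument for pseudo-discs. Suppose four points are shattered. By concavity of $F(\cdot,y)$, none lies in the convex hull of the others, so they form a convex quadrilateral. Take functions $u=F(\cdot,y)-\alpha$ and $\tilde u=F(\cdot,\tilde y)-\tilde\alpha$ with signs $(+,-,+,-)$ and $(-,+,-,+)$ at its consecutive vertices.

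Both functions are positive at the intersection $z$ of the diagonals. As $\alpha,\tilde\alpha>-4D^2-1$, both are negative on $\partial B_{D'}$. So each has exactly one zero in $B_{D'}$ on every ray from $z$, depending continuously on the direction. The order of the two zeros alternates along the directions of the four vertices. Hence $u$ and $\tilde u$ have at least four common zeros.

Three of these zeros form a curved triple $\Delta$, with $\nabla_\Delta F(\cdot,y)=\nabla_\Delta F(\cdot,\tilde y)=0$. As $P=I$, formula (12) gives $y=\tilde y$. Then $u=\tilde u$, a contradiction.

(ii) *Upper bound.* Let $X\in\mathcal X$, and let $x_1,\dots,x_k$ be shattered with margin $\gamma\le1$. We may assume $k\ge d$. As $0<R_X\le2$ on $B_D\times B_D$, the functions $F(\cdot,y)$, $y\in B_D$, shatter these points with margin $\gamma/2$. In particular, the points are at least $\gamma/L$ apart. Put $\delta:=\gamma^2/(18L^3)$. By Proposition 3(ii), for every triple $\Delta$ of these points,

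$$\max_\Delta|\psi|\le\delta\quad\Longrightarrow\quad\|\nabla_\Delta\psi\|\le1. \tag{14}$$

Fix $\sigma\in\{\pm1\}^k$. Call a real pair $(y,\alpha)$ *admissible* when

$$\sigma_i\big(F(x_i,y)-\alpha\big)\ge\delta\quad\text{for all }i,$$

and call $x_i$ *tight* when equality holds. There is an admissible pair with $\|y\|\le D$. We show that there is one with $\|y\|\le C_1$ and at least three tight points.

Suppose an admissible pair $(y,\alpha)$ with $\|y\|\le C_1$ has fewer than three tight points. Complete them to a triple $\Delta$ of the $x_i$. Let $\psi_0:=(F(\cdot,y)-\alpha)|_\Delta$. Let $\psi_1$ agree with $\psi_0$ at the tight points and vanish on the rest of $\Delta$. For $0\le t\le1$, put

$$\psi_t:=(1-t)\psi_0+t\psi_1,\qquad w_t:=(I-P)y+o+\tfrac12\nabla_\Delta\psi_t.$$

Then $w_0=\Phi(y)$. By (12) and (14), both $w_0$ and $w_1$ have norm at most $\|y\|+C_0+\frac12$. So $y_t:=\Psi(w_t)$ is a continuous path starting at $y$, with $\|y_t\|\le\|y\|+C_0+1$.

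By (12), $\nabla_\Delta F(\cdot,y_t)=\nabla_\Delta\psi_t$. Hence $F(\cdot,y_t)-\psi_t$ equals a constant $\alpha_t$ on $\Delta$. Along the path $(y_t,\alpha_t)$, the tight points remain tight, and the pair at $t=1$ is not admissible. At the largest $t$ up to which the path is admissible, a new point must therefore be tight. After at most three such moves we obtain the required pair.

For this pair, let $\Delta$ consist of three tight points, and let $x_m$ be the one with the least index. By (12), $y=y(u)$ for some $u\in V^\perp$ with $\|u\|\le C_1$, where

$$y(u):=\Psi\big(u+o+\tfrac12\nabla_\Delta(\delta\sigma|_\Delta)\big).$$

At this $u$, the functions

$$f_i(u):=F(x_i,y(u))-F(x_m,y(u))+\delta\sigma_m,\qquad i=1,\dots,k,$$

satisfy $\sigma_if_i(u)\ge\delta$. They depend on $\sigma$ only through $\Delta$ and $\sigma|_\Delta$, so at most $8\binom k3$ such systems occur.

Each $f_i$ is holomorphic on the complex ball $\|u\|\le2C_1$ in $d-2$ variables, and is bounded there by a constant $C$ depending only on $D$. By Cauchy's estimates on complex lines, its Taylor polynomial of degree $n$ has error at most $C2^{-n}$ on $\|u\|\le C_1$. This is less than $\delta$ for some $n=O(\ln(1/\gamma))$. Thus every $\sigma$ is a sign vector of one of these systems of real polynomials. By Warren's theorem,

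$$2^k\le8\binom k3\Big(\frac{4enk}{d-2}\Big)^{d-2}\le C'k^{d+1}\Big(\ln\frac1\gamma\Big)^{d-2}$$

for small $\gamma$. This first gives $k=O(\ln\ln(1/\gamma))$. Substituting that into the factor $k^{d+1}$ gives the upper bound.

*Lower bound.* Here constants depend only on $d,D,\lambda,\varepsilon$. Let $M$ be a large integer, $k:=\lfloor(d-2)\log_2M\rfloor$, and $r:=\min\{1,D/(2\sqrt d)\}$. For $i,l\in\{1,\dots,k\}$ and $j,n\in\{1,\dots,M\}^{d-2}$, define the points of $B_{D/2}$

$$x_i:=rU_{2\pi i/k}e_1,\qquad y_j:=(0,0,rj/M),\qquad z_{l,n}:=x_l+y_n.$$

A direct calculation gives

$$K(x_i,z_{l,n})K(z_{l,n},y_j)=e^{-3r^2-\|y_j\|^2}\,\big(A\otimes Q^{\otimes(d-2)}\big)_{(i,j),(l,n)}\,e^{-2\|y_n\|^2}, \tag{15}$$

where $A_{il}:=e^{2r^2\cos(2\pi(i-l)/k)}$ and $Q_{ab}:=q_a^b$ with $q_a:=e^{2r^2a/M^2}$, for $1\le a,b\le M$.

The function $e^{2r^2\cos\theta}$ has positive Fourier coefficients, and the one of index $m\ge0$ is at least $r^{2m}/m!$. The eigenvalues of the symmetric circulant matrix $A$ are $k$ times the sums of these coefficients over residue classes modulo $k$. So $\|A^{-1}\|\le e^{O(k\ln k)}$.

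The nodes $q_a$ of the Vandermonde matrix $Q$ lie in $[1,e^2]$ and are at least $2r^2/M^2$ apart. By Lagrange's interpolation formula, $\|Q^{-1}\|\le e^{O(M\ln M)}$. The two outer factors in (15) are bounded away from zero.

As $M^{d-2}\ge2^k$, there is a complete matrix $(\sigma_{ij})$ with these index sets. By the preceding estimates, the system

$$\sum_{l,n}v_{l,n}K(x_i,z_{l,n})K(z_{l,n},y_j)=\sigma_{ij}$$

has a solution with $|v_{l,n}|\le H$, where $1\le H\le e^{O(M\ln M)}$. Replace $v_{l,n}$ by the positive weights $w_{l,n}:=2H+v_{l,n}$. By cyclic symmetry, this adds to the right-hand side a term independent of $i$. The total weight $W:=\sum w_{l,n}$ satisfies $kM\le W\le e^{O(M\ln M)}$.

Let $t:=cW^{-d-1}$, where $c>0$ is a small constant. Let $X$ consist of the points $x_i,y_j$ and the balls of volume $tw_{l,n}$ centered at $z_{l,n}$. The centers are at least $r/W$ apart, the radii are $O(c^{1/d}/W)$, and the total volume is $tW\le c$. So for small $c$ the balls are disjoint and $X\in\mathcal X$. As $K$ is Lipschitz, Proposition 1 applied to the empty set gives

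$$R_X(x_i,y_j)=\alpha_j+\lambda t\big(\sigma_{ij}+O(c^{1/d})+O(tW^2)\big).$$

Since $tW^2\le c$, condition (5) holds for a value of $c$ independent of $M$. So $h_\gamma(X)\ge k$ whenever $\gamma\le e^{-C_2M\ln M}$, for a suitable constant $C_2\ge1$. The choice $M=\lfloor\ln(1/\gamma)/(C_2\ln\ln(1/\gamma))\rfloor$ gives the lower bound. □

Theorem 4(i) shows that the last statement of Theorem 1 fails for $d\le2$. Note also that $\varepsilon_0$ does not depend on $d$, while $\mu(B_D)\to0$ as $d\to\infty$. So for any fixed $\lambda$ and $D$ and all sufficiently large $d$, the asymptotic formula in (ii) holds with the supremum taken over *all* compact subsets of $B_D$.

## 8. Accuracy estimates for resolvent dictionaries

The preceding theorems limit the direct application of (2) to resolvent dictionaries. The following elementary observation shows that the approximation rate itself survives.

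**Proposition 4.** *Let $\kappa$ be decreasing, $X$ compact, $\lambda$ regular for $X$, and $f\in\mathcal C(X)$. Let $c$ be the norm of $(I-\lambda T_X)^{-1}$ on $\mathcal C(X)$. Then for $n\ge(d+1)/2$ the solution of (1) satisfies*

$$\|\phi-f-\operatorname{span}_nG_R(X)\|_{\sup}\le4c\,\tau_K|\lambda|\,\|f\|_{\mathcal L^1}\sqrt{\frac{(d+1)\ln(2en)+\ln4}{n}}.$$

**Proof.** For all weights $w_i$ and centers $y_i\in X$,

$$\phi-f-\sum_{i=1}^nw_iR_X(\cdot,y_i)=(I-\lambda T_X)^{-1}\Big(\lambda T_Xf-\sum_{i=1}^nw_iK(\cdot,y_i)\Big).$$

By [6], $G_K(X)$ has VC-dimension at most $d+1$. The statement follows by (2) with $w=\lambda f$. □

Proposition 4 extends the rate of [3, Theorem 3] to all continuous decreasing radial kernels. It holds even on the domain of Theorem 2, where the dictionary has infinite VC-dimension.

## 9. Discussion

We have shown that in three or more variables, no nondegenerate continuous radial kernel has resolvents of uniformly bounded VC-dimension. Three behaviors occur. The VC-dimension is bounded for polynomial kernels, finite but unbounded for the Gaussian kernel, and sometimes infinite for the Laplace kernel. Accuracy estimates for resolvent networks should therefore be based on the VC-dimension of the kernel, as in Proposition 4, or on a margin.

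Two questions remain open. We have not decided whether the equivalence in Theorem 1 holds for $d=2$ when arbitrarily large domains are allowed. Also, the upper bound with coefficient $d-2$ is proved only for small $|\lambda|\mu(X)$, and we do not know whether the coefficient can increase without this assumption.

## Appendix A

An *exponential polynomial* is a finite sum $\sum_jp_j(u)e^{\omega_ju}$ with polynomials $p_j$ and distinct $\omega_j\in\mathbb C$. Both facts below are classical; the first is a local form of a theorem of Levi-Civita.

### A.1. Degenerate kernels depending on a sum

*Let $I,J$ be open intervals and $g$ a continuous function on $I+J$. If $g(u+v)$ is a degenerate kernel on $I\times J$, then $g$ is an exponential polynomial.*

The functions $g(\cdot+v)|_I$, $v\in J$, span a finite-dimensional space, which is closed in the space of distributions on $I$. Taking difference quotients in $v$, we see by induction that it contains all distributional derivatives $g^{(n)}(\cdot+v)$. So on each interval $I+v$, the function $g$ satisfies a nontrivial homogeneous linear differential equation with constant coefficients, and it is an exponential polynomial there. By analyticity, the exponential polynomials on overlapping intervals coincide.

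### A.2. Exponential polynomials of slow growth

*An exponential polynomial $P$ with $|P(u)|\le Ce^{C\sqrt{|u|}}$ on $\mathbb C$ is a polynomial.*

By Cauchy's estimates, every derivative of $P$ satisfies a bound of the same form. If a frequency $\omega\ne0$ occurred in $P$, a suitable differential operator with constant coefficients would map $P$ to $e^{\omega u}$. This function satisfies no such bound.
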